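# A short proof of the white noise approximation for discretely observed geometric Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A geometric Brownian motion with deterministic volatility $\sigma$ is observed at $n$ equidistant times. For $\sigma$ in a Hölder class of exponent $\beta\in(1/2,1]$, between two fixed positive bounds, we give an elementary proof that these data are asymptotically equivalent to observing $\sqrt2\log\sigma$ in Gaussian white noise. This is the theorem of Butucea and Nussbaum, with one constant corrected and with the upper bound used in their proof made explicit. We show that both changes are necessary.

## 1 Introduction

Consider a Black–Scholes price whose volatility is an unknown function of time,

$$dS_t=\sigma(t)S_t\,dW_t,\qquad S_0=1,\quad t\in[0,1],$$

where $W$ is a Brownian motion. The log-price $Y_t=\log S_t$ is recorded at the times $t_i=i/n$, $i=1,\dots,n$. Equivalently, one observes the independent variables

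$$Z_i=\sqrt n\,(Y_{t_i}-Y_{t_{i-1}})\sim N\Big(-\frac{v_i}{2\sqrt n},\,v_i\Big),\qquad v_i=n\int_{t_{i-1}}^{t_i}\sigma^2(u)\,du. \tag{1}$$

We compare these data with the white noise model

$$dX_t=\sqrt2\,\log\sigma(t)\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1]. \tag{2}$$

For fixed $\beta\in(1/2,1]$, $L>0$ and $0<\varepsilon<B$, the parameter ranges over

$$H_B=\big\{\sigma:[0,1]\to\mathbb R\ \big|\ \varepsilon\le\sigma\le B,\ |\sigma(s)-\sigma(t)|\le L|s-t|^\beta\big\}.$$

We prove that, for finite $B$, the Le Cam distance between (1) and (2) is $O(n^{-(2\beta-1)/(4\beta+2)})$, and that the drift in (1) is asymptotically negligible.

The equivalence and the negligibility of the drift are the two assertions of the main theorem of Butucea and Nussbaum [3]. As printed, that theorem is false, for two reasons. Its signal is $2^{-1/2}\log\sigma$, where $2^{-1/2}\log\sigma^2=\sqrt2\log\sigma$ is needed. Also, its parameter class has no upper bound, although its proof uses one. Proposition 1 below shows that neither correction can be avoided.

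The proof in [3] rests on Grama and Nussbaum [6], who combine a functional Hungarian construction, two stages of localization and a preliminary estimator. For the model without drift, Zhou [7] extended the result to Besov classes. We know this thesis only through [4] and [5], and the latter describes its proof as nonconstructive. Carter [4] gives explicit transitions and allows an unknown mean, but requires smoothness greater than 1 of the log-variance.

Our plan comes from the work of Brown, Carter, Low and Zhang [2] on Poisson processes, which builds on [1]. One makes a normal approximation on a coarse grid and then applies a quantile transformation at each dyadic split. The bound in our Lemma 4 has the same form as their binomial bound. Comparisons of gamma and normal laws like Lemma 3 appear in [4]. As we recall, splitting of gamma variables as in Lemma 2 is also used in [5].

The simplification lies in Lemma 4. The divergence caused by one split can be computed exactly, and the formula involves the quantile transformation only through one expectation, with a favourable sign. It is then enough to know that the transformation moves points away from the origin, which follows from $\tanh z\le z$ for $z\ge0$. No quantile approximation, tail estimate or local limit theorem is needed. The theorem follows by summing a geometric series, with no localization and no appeal to an earlier equivalence theorem.

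Section 2 fixes the notation and lists the standard facts we use. Section 3 contains four lemmas, the theorem, and the counterexamples to the uncorrected statement.

## 2 Notation, definitions

Let $E=(P_\sigma)$ and $F=(Q_\sigma)$ be experiments indexed by $H_B$, and put $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The deficiency of $E$ with respect to $F$ is $\inf_\Pi\sup_\sigma\|\Pi P_\sigma-Q_\sigma\|$, where $\Pi$ runs over Markov kernels. The Le Cam distance $\Delta(E,F)$ is the larger of the two deficiencies. It satisfies the triangle inequality, and it vanishes when $F$ is generated by a sufficient statistic of $E$, in particular by a bimeasurable bijection. Adjoining the same independent experiment $D$ to both sides gives

$$\Delta(E\otimes D,F\otimes D)\le\Delta(E,F), \tag{3}$$

since a kernel may leave the new coordinate alone. If $E$ and $F$ have the same sample space, Pinsker's inequality gives

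$$\Delta^2(E,F)\le\sup_\sigma K(P_\sigma,Q_\sigma),\qquad K(P,Q)=\int\log\frac{dP}{dQ}\,dP. \tag{4}$$

The divergence $K$ is additive over independent coordinates.

Write $G(a,\theta)$ for the gamma law with shape $a>0$ and mean $e^\theta$. Its density is

$$\frac{a^a}{\Gamma(a)}\,x^{a-1}\exp\big(-a\theta-axe^{-\theta}\big),\qquad x>0. \tag{5}$$

The square of an $N(0,v)$ variable has law $G(1/2,\log v)$. The average of $r$ independent $G(a/r,\theta)$ variables is sufficient for $\theta$ and has law $G(a,\theta)$. From (5),

$$K\big(G(a,\theta),G(a,\theta')\big)=a\big(e^{\theta-\theta'}-1-(\theta-\theta')\big). \tag{6}$$

Put $f=\log\sigma^2$, so that $|f(s)-f(t)|\le(2L/\varepsilon)|s-t|^\beta$. Let $f_{k,j}$ be the average of $f$ over $[(j-1)/k,j/k]$. Throughout, $C$ denotes constants depending only on $\beta$ and $L/\varepsilon$.

We denote by $E_n^Y$ and $E_n^X$ the experiments (1) and (2). The experiment without drift, $E_n^0$, consists of independent $U_i\sim N(0,v_i)$, $i=1,\dots,n$. By sufficiency it is equivalent to observing the squares $U_i^2\sim G(1/2,\log v_i)$. For each integer $k\ge1$ we also use a gamma experiment and a Gaussian experiment on $k$ cells:

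$$\mathcal G_k:\ \bigotimes_{j=1}^k G\Big(\frac n{2k},f_{k,j}\Big),\qquad\qquad \mathcal N_k:\ \bigotimes_{j=1}^k N\Big(f_{k,j},\frac{2k}n\Big).$$

## 3 Equivalence results

We first remove the drift. This is the only step that uses the upper bound $B$.

**Lemma 1** *If $B<\infty$, then $\Delta(E_n^Y,E_n^0)\le B^2/(8\sqrt n)$.*

**Proof.** The density of $Z_i$ with respect to the law of $U_i$ is $\exp\{-z/(2\sqrt n)-v_i/(8n)\}$. By the factorization criterion, the squares $Z_i^2$ are sufficient. Averaging over the sign of $z$, we find that the density of $Z_i^2$ with respect to the law of $U_i^2$, at the point $z^2$, is $e^{-v_i/(8n)}\cosh\big(z/(2\sqrt n)\big)$.

The function $x^2/2-\log\cosh x$ and its derivative vanish at $0$, and its second derivative is $\tanh^2x\le x^2$. It is therefore at most $x^4/12$. With $\eta=U_i/(2\sqrt n)$ we get

$$K\big(\mathcal L(U_i^2),\mathcal L(Z_i^2)\big)=\mathbb E\Big[\frac{\eta^2}2-\log\cosh\eta\Big]\le\frac{\mathbb E\eta^4}{12}=\frac{v_i^2}{64n^2}.$$

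Sum over $i$, using $v_i\le B^2$, and apply (4). ■

On a fine grid, $\mathcal G_k$ and $\mathcal N_k$ approximate the two experiments of interest.

**Lemma 2** *If $k\ge n$, then $\Delta(E_n^0,\mathcal G_k)+\Delta(\mathcal N_k,E_n^X)\le Cn^{1/2-\beta}$.*

**Proof.** By sufficiency, we may replace each $U_i^2$ by $k$ independent $G(1/(2k),\log v_i)$ variables. Likewise, we may replace the $j$-th observation of $\mathcal G_k$ by $n$ independent $G(1/(2k),f_{k,j})$ variables. Each experiment now has one variable of shape $1/(2k)$ for each cell of the grid of mesh $1/(nk)$. By the mean value theorem, the two parameters attached to a cell are values of $f$ at points at most $2/n$ apart. By (6), the total divergence is at most $nk\cdot(2k)^{-1}\cdot Cn^{-2\beta}$.

The signal in (2) is $f/\sqrt2$. Replace $f$ by the step function $\bar f$ with values $f_{k,j}$. By the Cameron–Martin formula, the divergence between the two laws is $(n/4)\int(f-\bar f)^2\le Cn^{1-2\beta}$. By the same formula, the variables $\sqrt2\,k\,(X_{j/k}-X_{(j-1)/k})$ are sufficient in the new model, and they generate $\mathcal N_k$. Both bounds now follow from (4). ■

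On a coarse grid, $\mathcal G_k$ and $\mathcal N_k$ are close to each other.

**Lemma 3** *If $k\le n$, then $\Delta(\mathcal G_k,\mathcal N_k)\le k/\sqrt n$.*

**Proof.** Let $a=n/(2k)\ge1/2$ and $A\sim G(a,\theta)$. The density of $\log A-\theta$ is $a^a\exp(aw-ae^w)/\Gamma(a)$. Hence

$$K\big(N(\theta,1/a),\mathcal L(\log A)\big)=\Big[\log\Gamma(a)-\big(a-\tfrac12\big)\log a+a-\tfrac12\log2\pi\Big]+a\Big[e^{1/(2a)}-1-\frac1{2a}\Big].$$

The first term is at most $1/(12a)$ by Stirling's formula. The second is at most $1/(4a)$, because $e^x-1-x\le x^2$ on $[0,1]$. The $k$ coordinates together contribute at most $k/(3a)\le k^2/n$, and (4) applies. ■

It remains to pass from coarse grids to fine ones. Two Gaussian observations are equivalent to their average and their half-difference. The next lemma gives an approximate version of this fact for two gamma observations, in which the average is gamma and the half-difference is Gaussian.

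**Lemma 4** *For each $a>0$ there is a homeomorphism $T_a:(0,\infty)\times\mathbb R\to(0,\infty)^2$ with the following property. For real $\theta$ and $d$, let $Q_d$ be the image of $G(2a,\theta)\otimes N(d,1/(2a))$ under $T_a$, and let $P_d=G(a,\theta+d)\otimes G(a,\theta-d)$. Then*

$$K(Q_d,P_d)\le(1+ad^2)\,d\sinh d.$$

**Proof.** *The map.* Use the coordinates $(x,x')=m\,(1+\tanh r,\,1-\tanh r)$ on $(0,\infty)^2$. The Jacobian is $2m\cosh^{-2}r$. By (5), the density of $(m,r)$ under $P_0$ is proportional to

$$m^{2a-1}\exp(-2ame^{-\theta})\cdot\cosh^{-2a}r.$$

Thus $m$ and $r$ are independent, $m\sim G(2a,\theta)$, and $r$ has a density $p\propto\cosh^{-2a}$.

Let $\zeta\sim N(0,1/(2a))$, with density $\varphi$. Let $q$ be the increasing homeomorphism of $\mathbb R$ for which $q(\zeta)$ has density $p$. It is odd, and it does not depend on $\theta$ or $d$. Set

$$\tau=\tanh\circ\,q,\qquad T_a(m,z)=m\,\big(1+\tau(z),\,1-\tau(z)\big).$$

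By construction, $Q_0=P_0$.

*The divergence.* At the point $T_a(m,z)$, the normal density and (5) give

$$\log\frac{dQ_d}{dQ_0}=2adz-ad^2,\qquad \log\frac{dP_d}{dP_0}=2ame^{-\theta}\big(\tau(z)\sinh d-\cosh d+1\big).$$

Under $Q_d$, the variable $m$ has mean $e^\theta$ and is independent of $z$, which is distributed as $\zeta+d$. Subtracting and taking expectations, we obtain the identity

$$K(Q_d,P_d)=ad^2+2a(\cosh d-1)-2a\sinh d\cdot\mathbb E\,\tau(\zeta+d). \tag{7}$$

This is even in $d$, so we assume $d\ge0$. We need only a lower bound for the last expectation.

*The comparison.* The ratio $p/\varphi$ increases on $(0,\infty)$, since its logarithm has derivative $2a(z-\tanh z)$. Both densities give this half-line mass $1/2$, so $p$ lies first below $\varphi$ and then above it. Hence $\int_z^\infty p\ge\int_z^\infty\varphi$ for $z\ge0$, which means that $q(z)\ge z$.

Consequently $\tau-\tanh$ is odd, and nonnegative on $(0,\infty)$. Since $\varphi(z-d)\ge\varphi(z+d)$ on that half-line, $\mathbb E(\tau-\tanh)(\zeta+d)\ge0$. Using $\mathbb E\tanh\zeta=0$ and $\tanh^2x\le x^2$, we get

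$$\mathbb E\,\tau(\zeta+d)\ \ge\ \mathbb E\tanh(\zeta+d)=\int_0^d\big(1-\mathbb E\tanh^2(\zeta+s)\big)\,ds\ \ge\ d-\frac d{2a}-\frac{d^3}3.$$

Substitution in (7) yields

$$K(Q_d,P_d)\le2a\Big[\frac{d^2}2+\cosh d-1-d\sinh d\Big]+\Big(1+\frac23ad^2\Big)d\sinh d.$$

The square bracket equals $\int_0^d s(1-\cosh s)\,ds\le0$. ■

We can now prove the main result.

**Theorem 1** *Let $\beta\in(1/2,1]$, $L>0$ and $0<\varepsilon<B\le\infty$. Over the class $H_B$, for all $n\ge1$,*

$$\Delta(E_n^0,E_n^X)\le Cn^{-\frac{2\beta-1}{4\beta+2}}, \tag{8}$$

*where $C$ depends only on $\beta$ and $L/\varepsilon$. If $B<\infty$, then also*

$$\Delta(E_n^Y,E_n^X)\le Cn^{-\frac{2\beta-1}{4\beta+2}}+\frac{B^2}{8\sqrt n},\qquad \Delta(E_n^Y,E_n^0)\le\frac{B^2}{8\sqrt n}.$$

*In particular, for finite $B$ the experiments (1) and (2) are asymptotically equivalent, and the drift in (1) is asymptotically negligible.*

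**Proof.** By Lemma 1 it suffices to prove (8). Let $k_0=\lceil n^{1/(2\beta+1)}\rceil\le n$. For $k\ge k_0$, put $a=n/(4k)$ and define $d_1,\dots,d_k$ by

$$f_{2k,2j-1}=f_{k,j}+d_j,\qquad f_{2k,2j}=f_{k,j}-d_j.$$

Then $|d_j|\le Ck^{-\beta}$, and so $ad_j^2\le Cnk^{-2\beta-1}\le C$. Let $\mathcal D_k$ be the experiment $\bigotimes_{j=1}^kN(d_j,2k/n)$.

Taking averages and half-differences of consecutive pairs in $\mathcal N_{2k}$ shows that

$$\Delta(\mathcal N_{2k},\mathcal N_k\otimes\mathcal D_k)=0.$$

Now apply $T_a$ to the pair formed by the $j$-th observations of $\mathcal G_k$ and $\mathcal D_k$, for each $j$. Lemma 4 and (4) give

$$\Delta^2(\mathcal G_{2k},\mathcal G_k\otimes\mathcal D_k)\le\sup_\sigma\sum_{j=1}^k(1+ad_j^2)\,d_j\sinh d_j\le Ck^{1-2\beta}.$$

By (3) and the triangle inequality,

$$\Delta(\mathcal G_{2k},\mathcal N_{2k})\le\Delta(\mathcal G_k,\mathcal N_k)+Ck^{1/2-\beta}.$$

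Start from Lemma 3 at $k_0$ and double the number of cells until it is at least $n$, where Lemma 2 applies. This gives

$$\Delta(E_n^0,E_n^X)\le\frac{k_0}{\sqrt n}+C\sum_{l\ge0}(2^lk_0)^{1/2-\beta}+Cn^{1/2-\beta}.$$

The series is geometric and converges because $\beta>1/2$. By the choice of $k_0$, each of the three terms is at most $Cn^{-(2\beta-1)/(4\beta+2)}$. ■

Finally, we justify the two corrections to the statement in [3], which has $c=2^{-1/2}$ and $B=\infty$ in the notation below.

**Proposition 1** *Let $E_n^{X,c}$ be the experiment (2) with signal $c\log\sigma$, where $c$ is a real constant. If $\varepsilon<B<\infty$, then $\Delta(E_n^Y,E_n^{X,c})\to0$ requires $c^2=2$. If $B=\infty$, this convergence fails for every $c$.*

**Proof.** The affinity $\int\sqrt{dP\,dP'}$ does not decrease under a Markov kernel. By the Cauchy–Schwarz inequality, it changes by at most $(2\|P-Q\|)^{1/2}$ when $P$ is replaced by $Q$. Hence the affinities of a given pair of parameters in two experiments differ by at most $2(2\Delta)^{1/2}$.

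Take the two constant volatilities with $\sigma^2=ve^{\pm h}$, where $h=n^{-1/2}$. In $E_n^{X,c}$ their affinity is $e^{-c^2/8}$. In $E_n^Y$ the formula for the affinity of two normal laws gives

$$(\cosh h)^{-n/2}\exp\Big(-\frac{v\sinh^2h}{8\cosh h}\Big).$$

For fixed $v\in(\varepsilon^2,B^2)$, both volatilities lie in $H_B$ for large $n$, and this expression tends to $e^{-1/4}$. Equivalence therefore forces $c^2=2$. If $B=\infty$, we may also take $v=n$. The limit is then $e^{-3/8}$, which forces $c^2=3$ as well, a contradiction. ■
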